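# A Short Proof of the Tight Bound on Model Multiplicity

Claude

*Autonomous unpublished manuscript*

## Abstract

Model multiplicity is the phenomenon that classifiers of nearly equal accuracy can decide many cases differently. Höltgen and Oliver determined how far a classifier can disagree with the Bayes classifier within a given loss of accuracy, and showed that their bound is optimal given the distribution of label ratios. Their proof evaluates an extremal randomised classifier, compares it with every competitor, and then evaluates a second, deterministic one. In this paper, we obtain the bound, its attainment and its optimality from one termwise inequality between two finite sums. The proof is self-contained and also identifies all cases of equality.

## 1 Introduction

Accuracy rarely singles out one model [2], and the choice among similarly accurate models can change the decisions that individuals receive [1, 10]. This freedom is a source of arbitrariness, but it also leaves room for fairer decisions. In both respects, it matters how many decisions can be changed at a given cost in accuracy.

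Höltgen and Oliver [7] answer this question in their study of Fairness through Unawareness. Their Proposition 2, with the accompanying Lemma 1, is the central theoretical result of that paper. It gives a tight bound, reached by reversing the Bayes decision where the label ratio is nearest to 50%.

We prove this result by putting a price on disagreement. If every reversed decision earns a fixed reward and pays for the accuracy it loses, then each decision can be considered on its own. Such pricing is a classical device, and we make no claim to it.

The **contributions** of this paper are:

- a proof of the upper bound that involves no extremal classifier and no exchange argument;
- proofs of attainment and optimality from the equality case of the same inequality, with one construction serving both;
- the exact range of tolerances for which the bound is tight, and a proof of optimality that remains valid when only empirical distributions are admitted.

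The **structure** is as follows. Section 2 reviews earlier work, Section 3 states and illustrates the results, and Section 4 compares the available proofs. Section 5 concludes. Complete proofs are in Appendix A.

## 2 Related work

### 2.1 Model multiplicity and disagreement

Marx et al. [10] call the largest disagreement with a baseline among near-optimal models the *discrepancy*. Black et al. [1] bound disagreement with the Bayes classifier when all label ratios stay away from 50%. Höltgen and Oliver [7] remove this assumption, and both the bound and the randomised classifier used below are theirs. Dai et al. [3] describe near-optimal classifiers by the Bayes decisions they reverse, and optimise fairness over them as a knapsack problem. In that formulation, the bound of [7] is the value of a fractional knapsack problem, whose greedy solution goes back to Dantzig [4].

### 2.2 Margin conditions and pointwise optimisation

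The formula for excess risk as a margin-weighted disagreement is standard [5, Theorem 2.2]. Tsybakov [14] combines it with a truncation to control disagreement under a noise condition. Mao et al. [9, Lemma 18] and Mohri and Zhong [11, Lemma 5] do so by integrating tail probabilities. They state power-law bounds, but their calculation would also yield inequality (3) below if the actual margin distribution were kept.

Our termwise comparison is the idea behind the Neyman–Pearson lemma [12], the bathtub principle [8, Theorem 1.14] and Everett's multiplier method [6]. A close precedent for this kind of simplification is due to Rogers [13], who obtains the Bruss–Robertson–Steele packing inequality by integrating a pointwise inequality. Treating a random coin as part of the observation is likewise familiar from testing theory. None of these results is assumed in our proofs.

## 3 One inequality gives the bound and its tightness

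### 3.1 The tight bound

We use the setting of [7]. Let $P$ be a distribution of $(X,Y)$ on $\mathcal X\times\{0,1\}$, where $\mathcal X$ is finite and every input has positive probability. The main example is the empirical distribution of a dataset. Write $p(x):=P(Y=1\mid X=x)$, and fix a Bayes classifier $B$, which predicts a most likely label at each input.

For classifiers $F$ and $G$, put

$$Acc(F):=\Pr(F(X)=Y),\qquad d(F,G):=\Pr(F(X)\ne G(X)),\qquad r(F):=Acc(B)-Acc(F).$$

A *randomised* classifier may use a coin independent of $(X,Y)$, and these probabilities then include the coin. The Rashomon set $R_\epsilon(B)$ consists of the deterministic classifiers with $r(F)\le\epsilon$. We say that $F$ *flips* an input when it disagrees with $B$ there.

The *margin* of $x$ is $|p(x)-\frac12|$. Let $\Lambda$ be the set of margins that occur, and let $m(\lambda)$ be the probability that $X$ has margin $\lambda$. All sums below range over $\Lambda$. For $\epsilon\ge0$, define

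$$e(\lambda):=\sum_{\lambda'<\lambda}2\lambda' m(\lambda'),\qquad \lambda_\epsilon:=\max\{\lambda\in\Lambda:e(\lambda)\le\epsilon\},\qquad \epsilon_{\max}:=\sum_\lambda 2\lambda\, m(\lambda).$$

We assume that $p$ is not identically $\frac12$, since otherwise the bound is undefined. Then $\lambda_\epsilon>0$, because $e$ vanishes at the smallest positive margin. Finally, set

$$M(\epsilon):=\frac{\epsilon-e(\lambda_\epsilon)}{2\lambda_\epsilon}+\sum_{\lambda<\lambda_\epsilon}m(\lambda),\qquad q:=\frac{\epsilon-e(\lambda_\epsilon)}{2\lambda_\epsilon\, m(\lambda_\epsilon)}.\tag{1}$$

**Proposition 1 (Tight Bound on Multiplicity; [7, Proposition 2 and Lemma 1]).**

*(a) For every $\epsilon\ge0$, each possibly randomised $F$ with $r(F)\le\epsilon$ satisfies $d(F,B)\le M(\epsilon)$. In particular,*

$$\max_{F\in R_\epsilon(B)}d(F,B)\le M(\epsilon).\tag{2}$$

*(b) For $\epsilon\le\epsilon_{\max}$, let $F_\epsilon$ flip inputs of margin below, equal to and above $\lambda_\epsilon$ with probability $1$, $q$ and $0$, respectively. Then $r(F_\epsilon)=\epsilon$ and $d(F_\epsilon,B)=M(\epsilon)$.*

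*(c) For $\epsilon\le\epsilon_{\max}$, no valid bound in (2) that depends only on $\epsilon$ and the distribution of $p(X)$ can be smaller than $M(\epsilon)$. This remains true if only empirical distributions are admitted.*

The condition $\epsilon\le\epsilon_{\max}$ is implicit in [7] and cannot be dropped. Beyond it, $q>1$ and $M(\epsilon)>1$, whereas the true maximum is $1$, attained by $1-B$. Thus $\min\{1,M(\epsilon)\}$ is optimal for every $\epsilon\ge0$.

All three parts rest on the following inequality.

**Lemma 1.** *For every $\tau>0$ and every possibly randomised $F$,*

$$2\tau\, d(F,B)-r(F)\le\sum_{\lambda<\tau}2(\tau-\lambda)\,m(\lambda).\tag{3}$$

*Equality holds exactly when $F$ flips with probability $1$ at margins below $\tau$ and with probability $0$ at margins above $\tau$.*

Intuitively, a flip earns $2\tau$ and costs $2\lambda$, and the profit is largest when all profitable flips and no losing flips are made. Flips at margin $\tau$ break even. They can therefore use up the remaining tolerance without disturbing equality.

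**Example 1.** Consider the four equally likely inputs of [7, Example 1], with $\epsilon=0.05$ and hence $\tau=\lambda_\epsilon=0.1$.

| | $x_1$ | $x_2$ | $x_3$ | $x_4$ |
|---|---|---|---|---|
| $p(x)$ | 0.4 | 0.4 | 0.55 | 0.7 |
| Profit $2(\tau-\lambda)$ | 0 | 0 | 0.1 | −0.2 |

Only $x_3$ is profitable, so $0.2\,d(F,B)-r(F)\le0.1/4$. For $r(F)\le0.05$, this gives $d(F,B)\le3/8$. Equality holds if $x_3$ is always flipped and $x_1,x_2$ are flipped with probability $1/4$.

### 3.2 Two consequences

Another choice of $\tau$ gives the **earlier bound** of Black et al. [1] directly.

**Corollary 1.** *If all margins are at least $c>0$, then $d(F,B)\le r(F)/(2c)$.*

We also recover the bound for **two arbitrary models** [7, Proposition 3].

**Corollary 2.** *If $F\in R_\epsilon(B)$ and $G\in R_\delta(B)$, then*

$$d(F,G)\le\max_{H\in R_{\epsilon+\delta}(B)}d(H,B)\le M(\epsilon+\delta).$$

## 4 Discussion: Comparison of the proofs

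To our knowledge, the only earlier proof of the complete result is the one in [7], which takes about thirty displayed lines. The table shows what replaces each of its steps.

| Step | Proof in [7] | Present proof |
|---|---|---|
| Upper bound | Compare each competitor with $F_\epsilon$, balance the mass moved across $\lambda_\epsilon$, and bound the cost on each side | Bound one sum term by term |
| Attainment | Expand the accuracy and the disagreement of $F_\epsilon$ | Use the equality case and the definition of $q$ |
| Optimality | Choose a new input space and classifier, and calculate both quantities again | Record the coin of $F_\epsilon$ as a feature |

Other proofs could be assembled from the work in Section 2, but they need more. The knapsack route needs the optimality of the greedy solution, which is the very point at issue. The same applies to quoting the Neyman–Pearson lemma or the bathtub principle. The tail-probability route passes to an integral representation, truncates it, estimates the integrand, and must then integrate back to reach (1). Each route must also be supplemented by an argument for (c). Plain truncation is short but not tight: it gives $d(F,B)\le\epsilon/(2\tau)+\sum_{\lambda<\tau}m(\lambda)$, which misses the term $-e(\tau)/(2\tau)$.

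## 5 Conclusion

The tight bound on model multiplicity expresses the fact that a sum is largest when it keeps its positive terms and omits its negative ones. The terms equal to zero account for tightness. As in [7], tightness concerns unconstrained classifiers and a given distribution of label ratios. On a fixed input space or within a restricted model class, the largest deterministic disagreement can be smaller.

## Ethical considerations

The extremal classifier treats otherwise identical individuals differently on the basis of a coin. It serves to prove optimality and is not a recommendation for deployment.

## A Proofs

### A.1 Results in Section 3.1

**Lemma 1 (restated).** *Inequality (3) holds, with equality exactly when $F$ flips with probability $1$ below margin $\tau$ and with probability $0$ above it.*

*Proof.* Let $a(\lambda)\in[0,m(\lambda)]$ be the probability that $X$ has margin $\lambda$ and is flipped. At that margin, a flip lowers the chance of a correct decision from $\frac12+\lambda$ to $\frac12-\lambda$. Hence $d(F,B)=\sum_\lambda a(\lambda)$ and $r(F)=\sum_\lambda2\lambda\,a(\lambda)$. Comparing term by term,

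$$2\tau\,d(F,B)-r(F)=\sum_\lambda2(\tau-\lambda)\,a(\lambda)\le\sum_{\lambda<\tau}2(\tau-\lambda)\,m(\lambda).$$

Equality means that $a(\lambda)=m(\lambda)$ for $\lambda<\tau$ and $a(\lambda)=0$ for $\lambda>\tau$. ∎

**Proposition 1 (restated).** *(a) If $r(F)\le\epsilon$, then $d(F,B)\le M(\epsilon)$. For $\epsilon\le\epsilon_{\max}$, this bound is (b) attained by $F_\epsilon$ and (c) optimal for deterministic classifiers given the distribution of $p(X)$, also among empirical distributions.*

*Proof.* For $\tau=\lambda_\epsilon$, the right side of (3) equals $2\lambda_\epsilon M(\epsilon)-\epsilon$ by (1). The lemma therefore reads

$$2\lambda_\epsilon\bigl(d(F,B)-M(\epsilon)\bigr)\le r(F)-\epsilon.\tag{4}$$

(a) If $r(F)\le\epsilon$, the right side of (4) is at most zero, so $d(F,B)\le M(\epsilon)$.

(b) The number $e(\lambda_\epsilon)+2\lambda_\epsilon m(\lambda_\epsilon)$ is the value of $e$ at the next margin, or $\epsilon_{\max}$ if there is none. Either way it is at least $\epsilon$, while $e(\lambda_\epsilon)\le\epsilon$. Thus $q\in[0,1]$ and $F_\epsilon$ is well defined. By the lemma, $F_\epsilon$ gives equality in (4). Since $r(F_\epsilon)=e(\lambda_\epsilon)+2\lambda_\epsilon\,q\,m(\lambda_\epsilon)=\epsilon$, both sides vanish.

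(c) Append the coin of $F_\epsilon$ to the input. That is, replace $X$ by $(X,C)$, where $C\sim\mathrm{Bernoulli}(q)$ is independent of $(X,Y)$. The label ratio at $(x,c)$ is still $p(x)$, so its distribution is unchanged and $B$ is still a Bayes classifier. But $F_\epsilon$ is now deterministic, so (2) is an equality by (b).

To stay among empirical distributions, take a fraction $k/N\in[0,q]$, form $N$ copies of the dataset, and set $C=1$ on $k$ of them and $C=0$ on the rest. The same deterministic rule then has loss at most $\epsilon$ and disagreement $M(\epsilon)-(q-k/N)\,m(\lambda_\epsilon)$. Letting $k/N\to q$ excludes every smaller bound. ∎

Inequality (4) also identifies all extremal classifiers. A classifier with $r(F)\le\epsilon$ reaches $M(\epsilon)$ exactly when $r(F)=\epsilon$ and it meets the equality condition of Lemma 1 at $\tau=\lambda_\epsilon$. Moreover, $q\in\{0,1\}$ at each tolerance $\epsilon=e(\lambda)+2\lambda m(\lambda)$ with $\lambda\in\Lambda$. At these tolerances, (2) is an equality on the original input space.

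### A.2 Results in Section 3.2

**Corollary 1 (restated).** *If all margins are at least $c>0$, then $d(F,B)\le r(F)/(2c)$.*

*Proof.* For $\tau=c$, the sum in (3) is empty. ∎

**Corollary 2 (restated).** *If $F\in R_\epsilon(B)$ and $G\in R_\delta(B)$, then $d(F,G)\le\max_{H\in R_{\epsilon+\delta}(B)}d(H,B)\le M(\epsilon+\delta)$.*

*Proof.* As in [7], let $H$ flip exactly the inputs where $F\ne G$, so that $d(H,B)=d(F,G)$. Each such input is flipped by $F$ or by $G$, and every flip has a non-negative cost. Hence $r(H)\le r(F)+r(G)\le\epsilon+\delta$, which gives the first inequality. The second is (2). ∎
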